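Claude

*Autonomous unpublished manuscript*

*Research Article*

# Convergence and Chaos of the Uncapped Shared Multiplier in an Exponential Penalty Method for Convex Multiobjective Optimization

The exponential penalty method of Tougma and Some updates one multiplier vector $\mu^k$ for a whole population of nondominated points. This paper asks what that vector estimates. We consider smooth convex problems with a Slater point and bounded level sets, solve the subproblems exactly, and remove the cap on the multiplier. The natural quantity is then $\mu^k/k$. If each weighted-sum problem has a unique KKT multiplier, $\mu^k/k$ converges to the componentwise maximum of these multipliers. For one objective, a polyhedral domain, and locally Lipschitz gradients, it converges to a KKT multiplier of least $\ell_1$ norm. Our main result is that two objectives allow essentially arbitrary dynamics. Take any continuous vector field on a ball of even dimension $r$ that points inward on the boundary. This field is reproduced to any accuracy, at small amplitude and in logarithmic time, by the multiplier of a problem with two strongly convex quadratic objectives and $2r+5$ linear constraints. In particular, $\mu^k/k$ can rotate forever with nine constraints and can follow every binary itinerary with thirteen, while the populations converge to the Pareto set.

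## 1. Introduction

A multiobjective optimization problem usually has a continuum of Pareto optimal solutions. Many algorithms therefore maintain a population of points and try to approximate the entire Pareto set in one run. In the presence of constraints, each Pareto point has its own Karush–Kuhn–Tucker (KKT) multipliers, and an algorithm must decide how to represent all of them.

For a single objective, the exponential method of multipliers is a classical way of handling constraints. Tseng and Bertsekas [2] proved that its multipliers converge to a dual solution on convex problems, and Echebest et al. [3] studied a safeguarded version. Cocchi and Lapucci [4] extended the quadratic augmented Lagrangian to several objectives. Cocchi et al. [5] then let a whole population share one multiplier vector, driven by the worst violation of each constraint.

Tougma and Some [1] combine this sharing with the classical update $\mu_i\leftarrow\mu_i\exp(\rho g_i)$, but they use a *squared* exponential penalty, whose slope vanishes on the boundary of the feasible set. Their update is therefore not the derivative of their penalty, and the dual theory of [2] does not apply. The convergence results in [1, 4, 5] concern primal cluster points. Those for primal-dual penalty methods [6, 7] also treat dual values and dual cluster points, but do not describe the direction in which an unbounded multiplier escapes.

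In this paper, we ask what the shared multiplier of [1] estimates. We work with convex problems satisfying Assumption 3 below, with exact subproblem solutions, and without the cap on the multiplier. We first show that $\mu^k=O(k)$, and that this order is attained whenever the constraints affect the optimal value of a weighted-sum problem used by the method. The answer then has three parts.

(i) If the KKT multiplier of each weighted-sum problem is unique, $\mu^k/k$ converges to the componentwise maximum of these multipliers (Proposition 7).

(ii) For a single weight vector, a polyhedral domain, and locally Lipschitz gradients, uniqueness is not needed: $\mu^k/k$ converges to a KKT multiplier of least $\ell_1$ norm (Proposition 8).

(iii) When sharing and nonuniqueness occur together, $\mu^k/k$ can imitate any inward-pointing vector field on a ball, after a rescaling of space and of logarithmic time. Two strongly convex quadratic objectives and linear constraints suffice (Proposition 10, our main result).

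These results were suggested by an analogy with the Physarum dynamics [8], in which $\mu_i^k/k$ plays the role of a conductance and a KKT multiplier plays the role of a flow. Straszak and Vishnoi [9, 10] proved that this dynamics solves linear programs and $\ell_1$ minimization over affine sets. We borrow their logarithmic potential, and (ii) is a counterpart of their results for nonlinear convex programs. Bonifaci et al. [11] found a Lyapunov function when several flows are aggregated by the Euclidean norm. The method of [1] aggregates by the maximum, and (iii) shows how different the outcome is.

The idea of realizing arbitrary dynamics within a restricted class goes back to Smale [12]. Andrade et al. [13] did this for replicator dynamics, in a dimension that may depend on the accuracy, and chaotic multipliers occur among competing bidders in auctions [14]. In (iii), the dynamics arises inside a convergent algorithm for one strongly convex problem, and the dimension of the multiplier is independent of the accuracy. To our knowledge, statements (i)–(iii) are new.

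The paper is organized as follows. Section 2 fixes the notation. Section 3 states the algorithm, proves the convergence and nonconvergence results, and compares our setting with the safeguarded method. Section 4 concludes.

## 2. Preliminaries

We write $e$ for a vector of ones, $\|\cdot\|$ for the Euclidean norm, $u^+=\max\{u,0\}$, and $u\circ v$ for the componentwise product. Inequalities and scalar functions act on vectors componentwise. We consider the problem

$$\min\ F(x)=(f_1(x),\dots,f_q(x))\quad\text{s.t.}\quad g_i(x)\le 0\ \ (i=1,\dots,m),\quad x\in\Omega, \tag{1}$$

and denote its feasible set by $\mathcal X$.

**Definition 1.** A point $x^*\in\mathcal X$ is *Pareto optimal* if no $x\in\mathcal X$ satisfies $F(x)\le F(x^*)$ and $F(x)\ne F(x^*)$.

A *weight* is a vector $w$ in the unit simplex of $\mathbb R^q$, and we put $f_w=w^TF$. When the objectives are strictly convex and $\mathcal X$ is convex, the Pareto optimal points are exactly the minimizers of the functions $f_w$ on $\mathcal X$.

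**Definition 2.** For a weight $w$, the optimal value, the dual function, and the set of *KKT multipliers* are

$$v_w=\inf_{\mathcal X}f_w,\qquad d_w(\lambda)=\inf_{\Omega}\,(f_w+\lambda^Tg),\qquad \Lambda(w)=\{\lambda\ge0: d_w(\lambda)=v_w\}.$$

We put $L_w=\inf\{\|\lambda\|_1:\lambda\in\Lambda(w)\}$.

The penalty of [1] is built from the convex $C^1$ function

$$\phi(u)=\tfrac12\big(\exp(u^+)-1\big)^2,\qquad \phi'(u)=\exp(u)\,(\exp(u)-1)^+ .$$

For $u>0$, it satisfies

$$u\le \exp(u)-1\le\phi'(u)\le u\exp(2u),\qquad \phi''(u)\ge1 . \tag{2}$$

## 3. Main Results

### 3.1. Algorithm

The augmented Lagrangian of [1] is

$$\mathcal L_\rho(x,\mu)=F(x)+\Big(\frac1\rho\sum_{i=1}^m\mu_i\,\phi(\rho g_i(x))\Big)e .$$

We index the population by a nonempty closed set $W$ of weights.

> **Algorithm 1: Exponential penalty method with an uncapped shared multiplier.**
>
> Data: $W$, a vector $\mu^0>0$, and penalty parameters $\rho_k>0$. For $k=0,1,\dots$:
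>
> 1. For each $w\in W$, choose a minimizer $x_w^k$ of $w^T\mathcal L_{\rho_k}(\cdot,\mu^k)$ on $\Omega$. Set $X^k=\{x_w^k:w\in W\}$.
> 2. For each $i$, set $U_i^k=\rho_k\sup_{x\in X^k}g_i(x)$ and $\mu_i^{k+1}=\mu_i^k\exp(U_i^k)$.

Step 2 is the multiplier update of Algorithms 4 and 5 in [1] with the cap $\bar\mu_{\max}$ removed. If the objectives are strictly convex and $W$ is the whole simplex, $X^k$ is the entire Pareto set of $\mathcal L_{\rho_k}(\cdot,\mu^k)$ on $\Omega$.

We will use the quantities

$$u^k(w)=\rho_k\,g(x^k_w),\qquad \lambda^k(w)=\mu^k\circ\phi'(u^k(w)),\qquad \Delta^k(w)=v_w-d_w(\lambda^k(w))\ge0,$$

and we omit $w$ when it is fixed. The vector $\lambda^k$ contains the coefficients of the $\nabla g_i$ in the gradient of the augmented Lagrangian. (Formula (11) of [1] omits the factor $\exp(u)$ in $\phi'$; we use the true derivative.) By (2) and $1-\exp(-2u)\le2u$,

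$$0\le\lambda_i^k-\mu_i^k(\exp(u_i^k)-1)^+\le\lambda_i^k-\mu_i^k(u_i^k)^+\le2\lambda_i^ku_i^k . \tag{3}$$

### 3.2. Convergence Analysis

The following assumptions hold throughout.

**Assumption 3.** The set $\Omega\subseteq\mathbb R^n$ is closed and convex. The functions $f_j$ and $g_i$ are convex and $C^1$ on $\mathbb R^n$, and each $f_j$ has bounded level sets in $\Omega$. There are $\bar x\in\Omega$ and $\bar c>0$ with $g(\bar x)\le-\bar c\,e$.

**Assumption 4.** The sequence $\{\rho_k\}$ is nondecreasing. It may be constant, or be chosen adaptively as in [1].

Put
$$B=\bar c^{-1}\max_j\big(f_j(\bar x)-\min_\Omega f_j\big).$$
By Slater's condition, each $\Lambda(w)$ is nonempty, convex, and compact, and its elements have $\ell_1$ norm at most $B$. Every $x\in\Omega$ with $f_w(x)\le f_w(\bar x)$ lies in the compact set $\mathcal K=\bigcup_j\{x\in\Omega:f_j(x)\le f_j(\bar x)\}$. Hence, Algorithm 1 is well defined, $X^k\subseteq\mathcal K$, and $v_w$ is continuous in $w$.

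**Lemma 5.** *Let $w\in W$ and $\lambda^*\in\Lambda(w)$. Then $x_w^k$ minimizes $f_w+(\lambda^k)^Tg$ on $\Omega$, we have $\|\lambda^k\|_1\le B$, and*

$$(\lambda^*)^Tu^k\ \ge\ \rho_k\big(v_w-f_w(x_w^k)\big)=(\lambda^k)^Tu^k+\rho_k\Delta^k . \tag{4}$$

*Moreover,*

$$\sup_{w\in W}\lambda_i^k(w)=\mu_i^k\phi'(U_i^k)=\exp(U_i^k)\,(\mu_i^{k+1}-\mu_i^k)^+ , \tag{5}$$

*and consequently $\mu^k\le\mu^0+kBe$.*

*Proof.* The convex function $f_w+(\lambda^k)^Tg$ has the same gradient at $x_w^k$ as the function minimized in Step 1, so $x_w^k$ minimizes it. Since $\lambda_i^k>0$ only if $g_i(x^k_w)>0$, we get
$$f_w(x_w^k)\le d_w(\lambda^k)\le f_w(\bar x)-\bar c\,\|\lambda^k\|_1,$$
which bounds $\lambda^k$. Relation (4) follows from $v_w\le f_w(x_w^k)+(\lambda^*)^Tg(x_w^k)$ and $d_w(\lambda^k)=f_w(x_w^k)+(\lambda^k)^Tg(x_w^k)$. Relation (5) holds because $\phi'$ is continuous and nondecreasing. It shows that each increment of $\mu_i^k$ is at most $B$. ∎

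We first show that the method solves problem (1), whatever its multiplier does.

**Proposition 6** (convergence of the population and growth of the multiplier).

*(i) For every $w\in W$,*
$$\Delta^k(w)\le\frac{B\log\big(1+B(k+1)/\min_i\mu_i^0\big)}{\rho_0+\dots+\rho_k}.$$

*(ii) If $k_j\to\infty$ and $w_j\to w$ in $W$, every cluster point of $\lambda^{k_j}(w_j)$ lies in $\Lambda(w)$. If the objectives are strictly convex, then $x_w^k$ converges to the minimizer of $f_w$ on $\mathcal X$, uniformly in $w\in W$.*

*(iii) For every $w\in W$, we have $\limsup_k\|\mu^k\|_1/k\ge L_w$.*

*Proof.* (i) Fix $w$, and let $p^k$ be the minimum value in Step 1. Delete the penalty terms with $u_i^k\le0$. They have zero value and zero gradient at $x_w^k$, so the minimum value is still $p^k$. For the remaining indices, $\mu_i^{k+1}>\mu_i^k$. Also, $\phi(\rho s)/\rho$ is nondecreasing in $\rho$. Therefore, $p^{k+1}\ge p^k$.

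Since $0\le\phi(u)\le u\phi'(u)$, we have $f_w(x_w^k)\le p^k\le d_w(\lambda^k)$. Thus, for $j\le k$,
$$\Delta^k\le v_w-p^k\le v_w-f_w(x_w^j).$$
Take $\lambda^*\in\Lambda(w)$ with $\|\lambda^*\|_1=L_w$, and sum (4), using $u^j\le U^j=\log\mu^{j+1}-\log\mu^j$. This gives

$$\sum_{j=0}^k\rho_j\big(v_w-f_w(x_w^j)\big)\le L_w\log\Big(1+\frac{B(k+1)}{\min_i\mu^0_i}\Big), \tag{6}$$

and (i) follows.

(ii) The first claim follows from (i), the continuity of $v_w$, and the joint upper semicontinuity of $d_w(\lambda)$. Let $(x,\lambda)$ be a cluster point of $(x^{k_j}_{w_j},\lambda^{k_j}(w_j))$. By Lemma 5, $x$ minimizes $f_w+\lambda^Tg$ on $\Omega$. So does the minimizer $x_w$ of $f_w$ on $\mathcal X$, and strict convexity gives $x=x_w$. As $W$ and $\mathcal K$ are compact and $w\mapsto x_w$ is continuous, the convergence is uniform.

(iii) Put $E_k=(\lambda^k)^Tu^k\ge\sum_i\mu_i^k((u_i^k)^+)^2$. By (3) and the Cauchy–Schwarz inequality,
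$$\|\lambda^k\|_1\le2E_k+(\|\mu^k\|_1E_k)^{1/2}.$$
By (ii), $\liminf\|\lambda^k\|_1\ge L_w$. Suppose that $\|\mu^k\|_1\le ck$ for large $k$, with $0<c<L_w$. Then $\liminf kE_k\ge L_w^2/c>L_w$. However, (4) and (6) give $\sum_{j\le k}E_j\le L_w\log k+O(1)$, a contradiction. ∎

Thus, $\mu^k$ is unbounded as soon as $0\notin\Lambda(w)$ for some $w\in W$. We now identify the limit of $\mu^k/k$ in two cases.

**Proposition 7** (limit for unique multipliers). *Suppose that $\Lambda(w)=\{\lambda(w)\}$ for every $w\in W$, and put $\hat\lambda_i=\max_{w\in W}\lambda_i(w)$. Then $\mu^k/k\to\hat\lambda$, and $kU_i^k\to1$ whenever $\hat\lambda_i>0$.*

*Proof.* The map $\lambda(\cdot)$ is bounded and has a closed graph, so it is continuous. By Proposition 6(ii), $\lambda^k(w)\to\lambda(w)$ uniformly. Hence, the quantity in (5) tends to $\hat\lambda_i$.

If $\hat\lambda_i=0$, then $(\mu_i^{k+1}-\mu_i^k)^+\to0$, so $\mu_i^k/k\to0$.

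If $\hat\lambda_i>0$, then $U_i^k>0$ for large $k$, so $\mu_i^k$ is eventually increasing. Were it bounded, we would have $U_i^k\to0$ and $\mu_i^k\phi'(U_i^k)\to0$, which is false. Hence, $\mu_i^k\to\infty$. Now (5) gives, in turn, $U_i^k\to0$, then $\mu_i^{k+1}-\mu_i^k\to\hat\lambda_i$, and finally $U_i^k\sim\hat\lambda_i/\mu_i^k\sim1/k$. ∎

**Proposition 8** (limit for a single weight). *Suppose that $W=\{w\}$, that $\Omega$ is polyhedral, and that the gradients of $f_w$ and of the $g_i$ are locally Lipschitz. Then $\mu^k/k$ and $\lambda^k$ converge to the same vector $\lambda^\infty\in\Lambda(w)$, and $\|\lambda^\infty\|_1=L_w$. Moreover, $kU_i^k\to1$ whenever $\lambda_i^\infty>0$.*

*Proof.* We drop $w$; here $U^k=u^k$. If $L=0$, then (4) with $\lambda^*=0$ gives $u^k\le0$. Thus, $\lambda^k=0$ and $\mu^k\le\mu^0$, and we are done.

Assume that $L>0$. By Proposition 6(ii), $\operatorname{dist}(\lambda^k,\Lambda)\to0$, and so $\liminf\|\lambda^k\|_1\ge L$. Put

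$$M_k=\|\mu^k\|_1,\qquad \pi^k=\frac{\mu^k}{M_k},\qquad s_k=\log\sum_i\pi_i^k\exp((u_i^k)^+),\qquad \ell_k=s_k-\log\frac{M_{k+1}}{M_k}.$$

Both $s_k$ and $\ell_k$ are nonnegative. The letters $c$ and $C$ denote positive constants.

*Step 1: two inequalities.* The numbers $\tilde\pi_i=\pi_i^k\exp((u_i^k)^+-s_k)$ form a probability vector, and $\lambda_i^k$ is proportional to $\tilde\pi_i(\exp((u_i^k)^+)-1)$. Chebyshev's sum inequality and the nonnegativity of relative entropy give

$$(\lambda^k)^Tu^k\ge\|\lambda^k\|_1\sum_i\tilde\pi_i(u_i^k)^+=\|\lambda^k\|_1\Big(s_k+\sum_i\tilde\pi_i\log\frac{\tilde\pi_i}{\pi_i^k}\Big)\ge\|\lambda^k\|_1s_k . \tag{7}$$

Next, let $x^*$ be a solution, and let $T$ be the tangent cone of $\Omega$ at $x^*$. Minimizing $\|\lambda\|_1$ subject to the KKT conditions at $x^*$ is a linear program with value $L$. Its dual provides $\delta\in T$ with $\nabla f(x^*)^T\delta=-L$ and $\nabla g_i(x^*)^T\delta\le1$ for all active $i$. For small $s\ge0$, the point $x^*+s\delta$ lies in $\Omega$ and satisfies $f\le v-Ls+Cs^2$ and $g\le(s+Cs^2)e$. Using this point in the definition of $d(\lambda^k)$ yields

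$$(L-\|\lambda^k\|_1)\,s\le\Delta^k+Cs^2 . \tag{8}$$

The left side is at most $Ls$, so after enlarging $C$, (8) holds for all $s\ge0$.

*Step 2: $\sum s_k^2<\infty$.* Let $\lambda^*\in\Lambda$ satisfy $\|\lambda^*\|_1=L$, and put $S_k=\sum_{j<k}s_j$. The quantity $L^{-1}(\lambda^*)^T\log\mu^k$ is at most $\log M_k$. By (4) and (7), it increases by at least $s_k/2$ at step $k$, for large $k$. Hence, $M_k\ge c\exp(S_k/2)$. By (3),
$$s_k\le\exp(s_k)-1\le B/M_k\le C\exp(-S_k/2).$$
In particular, $s_k$ is bounded. Therefore, $s_k^2\le C\int_{S_k}^{S_{k+1}}\exp(-t/2)\,dt$, which is summable.

*Step 3: convergence of $\mu^k/k$.* For any such $\lambda^*$, put
$$D_k=\sum_{i:\lambda_i^*>0}\lambda_i^*\log\frac{\lambda_i^*}{L\pi_i^k}\ge0 .$$
We apply (4) and (7), together with (8) at $s=s_k/\rho_k$ when $\|\lambda^k\|_1<L$. This gives

$$D_{k+1}-D_k=L(s_k-\ell_k)-(\lambda^*)^Tu^k\le-L\ell_k-(\|\lambda^k\|_1-L)^+s_k+\frac{Cs_k^2}{\rho_0}. \tag{9}$$

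Consequently, $D_k$ converges, and

$$\sum_k\ell_k<\infty,\qquad\sum_k(\|\lambda^k\|_1-L)^+s_k<\infty . \tag{10}$$

The equality in (9) and relation (4) also give $0\le(\lambda^k)^Tu^k\le(\lambda^*)^Tu^k\to0$.

Write $\mu^{k+1}-\mu^k=a^k-b^k$, where $a^k$ and $b^k$ are the positive and negative parts. By (3), $a^k-\lambda^k\to0$. Since $M_k=O(k)$,
$$\|b^k\|_1=M_k\exp(s_k)-M_{k+1}\le M_k\exp(s_k)\,\ell_k=O(k\ell_k).$$
Also, $M_k(\exp(s_k)-1)=\|a^k\|_1\ge L/2$ for large $k$, so $s_k\ge c/k$ for large $k$. By (10) and Kronecker's lemma, the Cesàro means of $\|b^k\|_1$ and of $(\|\lambda^k\|_1-L)^+$ tend to zero. Thus,

$$\frac{\mu^k}k-\frac1k\sum_{j<k}\lambda^j\to0,\qquad\limsup_k\frac{M_k}k\le L .$$

As $\Lambda$ is closed and convex, every cluster point of $\mu^k/k$ belongs to $\Lambda$ and has $\ell_1$ norm $L$. In particular, $M_k/k\to L$.

Take one cluster point $\lambda^\infty$ as $\lambda^*$. Then $D_k\to0$ along a subsequence, and hence along the whole sequence. Pinsker's inequality gives $\pi^k\to\lambda^\infty/L$, so $\mu^k/k\to\lambda^\infty$.

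*Step 4: convergence of $\lambda^k$.* Put $\nu=\mu^k/k$ and $\xi=k(u^k)^+$. By (3), $\nu_i\xi_i=\lambda_i^k+o(1)$. By (3) and (4),
$$\sum_i\nu_i\xi_i^2\le\sum_i\lambda_i^\infty\xi_i .$$
Hence, $\xi_i$ is bounded when $\lambda_i^\infty>0$, and the right side is at most $\sum_i\nu_i\xi_i+o(1)$. It follows that
$$\sum_i\nu_i(\xi_i-1)^2\le\|\nu\|_1-\|\lambda^k\|_1+o(1)\le o(1).$$
Thus, $\xi_i\to1$ when $\lambda_i^\infty>0$, and $\nu_i\xi_i\to\lambda_i^\infty$ for every $i$. ∎

In both propositions, the worst violation of each constraint with a positive limiting multiplier is asymptotic to $1/(k\rho_k)$. The leading constant does not depend on the problem.

### 3.3. Arbitrary Dynamics with Two Objectives

We now allow sharing and nonuniqueness together. Our constraints will require a trigonometric polynomial to be nonpositive at $m$ equally spaced points.

Let $r\ge2$ be even, $N=r/2+1$, and $m=4N+1=2r+5$. Put $\alpha_j=2\pi j/m$ and $\chi_l=(\exp(\mathrm il\alpha_j))_{j=1}^m$. Frequencies $l$ are taken modulo $m$ in the range $-2N\le l\le2N$. Define

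$$R=\mathbb R^m\cap\operatorname{span}\{\chi_l:|l|\le N\},\qquad Z=\mathbb R^m\cap\operatorname{span}\{\chi_l:N+2\le|l|\le2N\},$$

and let $\Pi$ and $Q$ be the orthogonal projections onto $R$ and $Z$. Then $e\in R$, $Qe=0$, and $\dim Z=r$. We identify $Z$ isometrically with $\mathbb R^r$.

Define vectors $b^1,\dots,b^m\in R$ and a linear map $J$ on $\mathbb R^m$ by

$$b^i_j=\frac{2+\cos(\alpha_j-\alpha_i)}3,\qquad (Jy)_i=\big[\Pi(b^i\circ y)\big]_i .$$

Note that $b_i^i=1$, and that $1/3\le b_j^i<1$ for $j\ne i$.

**Lemma 9.** *(i) The matrix $J$ is symmetric, its kernel is $Z$, and its other eigenvalues lie in $[1/6,1]$.*

*(ii) For every $i$ and every $a\in Z$, there is $\beta\in R$ such that $\beta_i=0$ and $[\Pi(\beta\circ z)]_i=-a^Tz$ for all $z\in Z$.*

*Proof.* (i) We have
$$b^i\circ\chi_l=\tfrac23\chi_l+\tfrac16\exp(-\mathrm i\alpha_i)\chi_{l+1}+\tfrac16\exp(\mathrm i\alpha_i)\chi_{l-1}.$$
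Apply $\Pi$ and take the $i$th coordinate. This shows that $\chi_l$ is an eigenvector of $J$. Its eigenvalue is $1$ for $|l|<N$, $5/6$ for $|l|=N$, $1/6$ for $|l|=N+1$, and $0$ otherwise. The $\chi_l$ form an orthogonal basis, so (i) follows.

(ii) Let $\Pi_i$ be the $i$th column of $\Pi$, and define $T_i:Z\to R$ by $T_iz=\Pi(z\circ\Pi_i)$. For $\beta\in R$, we have $[\Pi(\beta\circ z)]_i=\beta^TT_iz$.

We claim that $T_i$ is injective. By cyclic symmetry, we may take $i=m$, so that $\Pi_i=m^{-1}\sum_{|l|\le N}\chi_l$. Let $z=\sum c_l\chi_l\in Z$. For $2\le j\le N$, the coefficient of $\chi_j$ in $T_iz$ is
$$\frac1m\sum_{l=j-N}^{j+N}c_l=\frac{c_{N+2}+\dots+c_{N+j}}m .$$
If $T_iz=0$, then $c_{N+2},\dots,c_{2N}$ vanish in turn. Since $c_{-l}=\overline{c_l}$, we get $z=0$.

The adjoint of $T_i$ is therefore surjective, which gives $\beta\in R$ satisfying the required identity. By (i), replacing $\beta$ with $\beta-\beta_ib^i$ preserves this identity, and it makes the $i$th coordinate zero. ∎

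Part (i) will damp the motion of the multiplier transverse to $Z$. Part (ii) will let different parts of the Pareto front steer the motion along $Z$.

**Proposition 10** (universality of the shared multiplier). *Let $r\ge2$ be even, let $\mathbb B\subset\mathbb R^r$ be a closed ball centered at the origin, and let $V:\mathbb B\to\mathbb R^r$ be continuous, with $z^TV(z)<0$ on the boundary. Let $\varepsilon>0$. For every sufficiently small $\theta>0$, there is a problem (1) with $\Omega=\mathbb R^n$, two strongly convex quadratic objectives, $2r+5$ linear constraints, and a Slater point, which has the following property.*

*Run Algorithm 1 with $W$ the whole simplex and any penalty parameters $\rho_k\ge1$. Put $\kappa=\theta^{-4}$ and write*

$$\log\frac{\kappa\mu^k}{k+\kappa}=\theta^2(z^k+\zeta^k),\qquad z^k\in Z,\quad\zeta^k\in Z^\perp . \tag{11}$$

*If $z^0\in\mathbb B$ and $\|\zeta^0\|\le\theta$, then for all $k\ge0$ we have $z^k\in\mathbb B$, $\|\zeta^k\|\le\varepsilon$, and*

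$$z^{k+1}=z^k+\frac{\theta}{k+\kappa}\big(V(z^k)+\omega^k\big),\qquad\|\omega^k\|\le\varepsilon . \tag{12}$$

The admissible initial multipliers form a neighborhood of $\mu^0=e$, the value used in the experiments of [1]. The number of variables $n$ depends on $V$, $\varepsilon$, and $\theta$.

*Proof.* By decreasing $\varepsilon$, we may assume that it is less than half the radius of $\mathbb B$, and that $z^TV(z)\le-2\varepsilon\|z\|$ for all $z\in\mathbb B$ within distance $\varepsilon$ of the boundary.

*Step 1: writing $V$ through maxima of affine functions.* Approximate $V$ uniformly on $\mathbb B$ by a polynomial map $\tilde V:Z\to Z\subset\mathbb R^m$. For large $C$, each of the $m$ coordinates of $\tilde V(z)+C\|z\|^2e$ is convex on $\mathbb B$. Each coordinate can therefore be approximated uniformly by the maximum of finitely many tangent planes. Since $Qe=0$, we obtain functions
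$$\psi_i(z)=\max_s\,(c_{is}+a_{is}^Tz),\qquad a_{is}\in Z,$$
with finitely many indices $s$, such that

$$\|Q\psi(z)-V(z)\|\le\varepsilon/2\quad\text{on }\mathbb B . \tag{13}$$

Let $\beta^{is}$ be given by Lemma 9(ii) for $i$ and $a_{is}$, and put $C_0=6(1+\max_{\mathbb B}\|\psi\|)$. All constants in $O(\cdot)$ below depend only on the data fixed so far. In particular, they do not depend on $\theta$, $k$, or $\rho_k$. Let
$$Y=\{\theta^2(z+\zeta):\ z\in\mathbb B,\ \zeta\in Z^\perp,\ \|\zeta\|\le C_0\theta\}.$$

*Step 2: a curve in $R$.* Put
$$b^{is}=(1+\theta^3c_{is})\,b^i+\theta\beta^{is}.$$
For $y\in Y$, let $G(y):R\to R$ be the inverse of the positive definite map $\xi\mapsto\Pi(\exp(y)\circ\xi)$. Since $y=O(\theta^2)$,
$$G(y)b=b-\Pi(b\circ y)+O(\theta^4\|b\|).$$
For $y=\theta^2(z+\zeta)\in Y$, Lemma 9 gives
$$[G(y)b^{is}]_i=1-\theta^2(J\zeta)_i+\theta^3(c_{is}+a_{is}^Tz)+O(\theta^4).$$
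For $j\ne i$, we have $[G(y)b^{js}]_i=b^j_i+O(\theta)$, which is smaller when $\theta$ is small.

Join all the points $b^{is}$ by a polygonal path with these vertices, parametrized by $\tau\in[0,1]$. A linear function attains its maximum over this path at a vertex.

The functions $(1+\eta\tau)^{-1}$, $\eta\ge0$, span a dense subspace of $C[0,1]$. Indeed, expansion in powers of $\eta$ shows that a measure annihilating them has all its moments equal to zero. We can thus choose $\gamma_p\in R$ and $\eta_p\ge0$ such that
$$b(\tau)=\sum_{p=1}^P\frac{\gamma_p}{1+\eta_p\tau}$$
is uniformly within $\theta^4$ of the path. For small $\theta$ and all $y\in Y$, every coordinate of $G(y)b(\tau)$ then lies in $(1/4,2)$, and

$$\max_{\tau\in[0,1]}[G(y)b(\tau)]_i=1-\theta^2(J\zeta)_i+\theta^3\psi_i(z)+O(\theta^4). \tag{14}$$

*Step 3: the problem.* The variables are $(x,t)\in R\times\mathbb R^P$, a Euclidean space of dimension $n=2N+1+P$. The constraints are
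$$g_i(x,t)=x_i\le0,\qquad i=1,\dots,m,$$
and $(-e,0)$ is a Slater point. With $K=2\sum_p\|\gamma_p\|^2>0$, put

$$\Phi_\tau(x,t)=\frac12\|x\|^2-\sum_pt_p\,\gamma_p^Tx+K\sum_p\Big(\frac{1+\eta_p\tau}2\,t_p^2-t_p\Big).$$

The objectives are $f_1=\Phi_0/\kappa$ and $f_2=\Phi_1/\kappa$. Since $\Phi_\tau$ is affine in $\tau$, the weight $w=(1-\tau,\tau)$ gives $f_w=\Phi_\tau/\kappa$. Minimizing over $t$ yields

$$\min_t\Phi_\tau(x,t)=\frac12x^TA_\tau x-b(\tau)^Tx+\text{const},\qquad A_\tau=I-\sum_p\frac{\gamma_p\gamma_p^T}{K(1+\eta_p\tau)} .$$

The eigenvalues of $A_\tau$ lie in $[1/2,1]$. This matrix is the Schur complement of the positive definite $t$-block in the Hessian of $\Phi_\tau$. Both objectives are therefore strongly convex.

*Step 4: one iteration.* Let $y$ be the left side of (11), suppose that $y\in Y$, and put $h=1/(k+\kappa)\le\theta^4$. In Step 1 of Algorithm 1, eliminate $t$, substitute $x=h\xi/\rho_k$, and multiply by $\kappa\rho_k/h$. Since $\kappa\mu^k=\exp(y)/h$, the subproblem becomes

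$$\min_{\xi\in R}\ \frac h{2\rho_k}\xi^TA_\tau\xi-b(\tau)^T\xi+\sum_i\exp(y_i)\frac{\phi(h\xi_i)}{h^2}. \tag{15}$$

At $\bar\xi=G(y)b(\tau)$, we have $\phi'(h\bar\xi_i)/h=\bar\xi_i+O(h)$ by (2). The gradient of (15) in $R$ at $\bar\xi$ therefore has norm at most $C_1h$, for a constant $C_1>0$.

On the ball of radius $1/4$ about $\bar\xi$, all coordinates are positive. By (2), the function in (15) is strongly convex there with modulus $1/2$, for small $\theta$. Hence, on the sphere of radius $5C_1h<1/4$ about $\bar\xi$, it exceeds its value at $\bar\xi$. By convexity, its minimizer is $\bar\xi+O(\theta^4)$, uniformly in $\tau$.

Since $u^k(w)=h\xi$ at the minimizer, (14) gives
$$U^k=h\big(e-\theta^2J\zeta^k+\theta^3\psi(z^k)+O(\theta^4)\big).$$
The increment of the left side of (11) is $U^k-\log(1+h)\,e$, and $\log(1+h)=h+O(h\theta^4)$. Dividing by $\theta^2$ and projecting onto $Z$ and $Z^\perp$, we obtain

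$$\begin{aligned}z^{k+1}&=z^k+\theta h\big(Q\psi(z^k)+O(\theta)\big),\\ \zeta^{k+1}&=(I-hJ)\zeta^k+\theta h\big((I-Q)\psi(z^k)+O(\theta)\big).\end{aligned} \tag{16}$$

By (13), the first line gives (12) for small $\theta$.

*Step 5: invariance of $Y$.* By Lemma 9(i) and (16), for small $\theta$,
$$\|\zeta^{k+1}\|\le(1-h/6)\,C_0\theta+\theta h\,C_0/6=C_0\theta .$$
If $z^k$ is within $\varepsilon$ of the boundary of $\mathbb B$, then (12) gives
$$\|z^{k+1}\|^2\le\|z^k\|^2-2\theta h\varepsilon\|z^k\|+O(\theta^2h^2)\le\|z^k\|^2 .$$
Otherwise, $z^{k+1}\in\mathbb B$ because the step is shorter than $\varepsilon$. By induction, the left side of (11) stays in $Y$ for all $k$. Taking $\theta$ so small that $C_0\theta\le\varepsilon$ completes the proof. ∎

Let $z(\cdot)$ be the piecewise linear curve that passes through $z^k$ at time $\theta\sum_{j<k}(j+\kappa)^{-1}$. This time is asymptotic to $\theta\log k$. For small $\theta$, (12) gives

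$$\|\dot z-V(z)\|\le2\varepsilon\quad\text{almost everywhere on }[0,\infty). \tag{17}$$

In the next two corollaries, $W$ is the whole simplex and $\rho_k\ge1$.

**Corollary 11** (perpetual rotation). *There is a problem with two strongly convex quadratic objectives, nine linear constraints, and a Slater point such that, for every $\mu^0$ near $e$, none of the sequences $\mu^k/k$, $\mu^k/\|\mu^k\|_1$, and $kU^k$ converges.*

*Proof.* Take $r=2$, the ball of radius $10$, and $\varepsilon=1/10$. With $\xi=z-(1,0)$, put
$$V(z)=(1-\|\xi\|^2)\,\xi+(-\xi_2,\xi_1).$$
This field points inward on the boundary of the ball. For $\mu^0$ near $e$, the point $z^0$ is near the origin, so it lies in the annulus $1/2\le\|\xi\|\le3/2$. By (17), the curve cannot leave this annulus, and its angular speed about $(1,0)$ is at least $1/2$. Hence, $z^k$ winds infinitely often and does not converge.

By (11), the first two sequences stay in a compact subset of the open positive orthant. Applying $\theta^{-2}Q\log$ to either of them gives $z^k$, so neither converges.

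Finally, $QU^k=\theta^2(z^{k+1}-z^k)$, and $\|V(z^k)+\omega^k\|\ge2/5$. A limit of $kQU^k$ would thus be nonzero, and $z^k$ would be unbounded. This is impossible. ∎

**Corollary 12** (chaos). *There is a problem with two strongly convex quadratic objectives, thirteen linear constraints, and a Slater point with the following property. Fix the sequence $\{\rho_k\}$ in advance, and let $\sigma_0,\sigma_1,\dots\in\{-1,1\}$ be arbitrary. For some $\mu^0$, the curve $z(\cdot)$ meets the half-hyperplane $\{z_1>0,\ z_2=0\}$ infinitely often, and $\sigma_jz_3\in[1/4,1/2]$ at the $j$th meeting, for every $j\ge0$.*

*Proof.* We use Branicky's device [15] of iterating a map by two alternating relaxations. Take $r=4$ and write $(z_1,z_2)=(s\cos\alpha,s\sin\alpha)$. In a neighborhood of the compact set $\mathcal T=\{1\le s\le3,\ |z_3|\le2,\ |z_4|\le2\}$, define $V$ by

$$\dot s=2-s,\qquad\dot\alpha=1,\qquad\dot z_3=3(-\sin\alpha)^+(z_4-z_3),\qquad\dot z_4=3(\sin\alpha)^+\big(\cos(4\pi z_3)-z_4\big).$$

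Using a cutoff, extend $V$ to a Lipschitz field on the ball of radius $5$ that equals $-z$ near the boundary.

Let $\Sigma=\mathcal T\cap\{\alpha=0\}$. An exact orbit starting in $\Sigma$ with $z_3=a$ stays in $\mathcal T$ and returns at time $2\pi$. At that time, $|s-2|\le\exp(-2\pi)$, and both $z_3$ and $z_4$ are within $7\exp(-6)<1/8$ of $\cos(4\pi a)$.

Choose $\varepsilon$ small. By Gronwall's inequality, a curve satisfying (17) and starting in $\Sigma$ has $\dot\alpha\ge1/2$ during the next turn, and it returns within $1/8$ of the exact return point. In particular, it returns in $\Sigma$. The values $a_j$ of $z_3$ at the successive meetings therefore satisfy

$$|a_{j+1}-\cos(4\pi a_j)|\le1/4\qquad(j\ge0). \tag{18}$$

Start from $z^0=(2,0,a_0,0)$ and $\zeta^0=0$, with $|a_0|\le1/2$. The subproblem minimizers are unique and depend continuously on $(w,\mu)$, so each $z^k$ is continuous in $a_0$. Since $\dot\alpha\ge1/2$, each $a_j$ is also continuous in $a_0$.

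Put $I_j=\sigma_j[1/4,1/2]$ and $\Gamma_0=I_0$. Suppose that $a_j$ maps a compact interval $\Gamma_j$ onto $I_j$. The function $\cos(4\pi a)$ takes both values $\pm1$ on $I_j$, so (18) gives $a_{j+1}(\Gamma_j)\supseteq[-3/4,3/4]$. Hence, $a_{j+1}$ maps some compact subinterval $\Gamma_{j+1}\subseteq\Gamma_j$ onto $I_{j+1}$. Any $a_0\in\bigcap_j\Gamma_j$ has the required property. ∎

In these examples, $X^k$ converges to the Pareto set in the Hausdorff distance, by Proposition 6(ii). On the same problems, $\mu^k/k$ converges if $W$ is reduced to any single weight, by Proposition 8. The nonconvergence is therefore caused by sharing the multiplier.

### 3.4. Comparison with the Safeguarded Method

The algorithms of [1] use finite populations of approximately stationary points, and they cap the multiplier.

Proposition 10 tolerates sufficiently fine populations and sufficiently accurate solutions. A point with $\|\nabla(w^T\mathcal L_{\rho_k})\|\le\delta$ is the exact minimizer after a linear perturbation of $f_w$ of norm at most $\delta$. In (15), this leaves $A_\tau$ unchanged and moves $b(\tau)$ by at most a problem-dependent constant times $\delta$. Restricting $\tau$ to a $\delta$-net changes the maximum in (14) by a similar amount. For a fixed problem and small enough $\delta$, both errors are absorbed in the terms $O(\theta^4)$. Thus, Proposition 10 and Corollary 11 also hold for finite populations of such points whose weights form a $\delta$-net at every iteration.

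The removal of the cap is essential to our asymptotic statements. With a cap $\bar\mu_{\max}$, the iteration agrees with Algorithm 1 only until a coordinate first exceeds the cap. By Proposition 6(iii), this happens for every finite cap as soon as $L_w>0$ for some $w\in W$. Choosing the cap larger than all KKT multipliers therefore does not keep it inactive. In Proposition 10, $\mu^k$ is close to $(1+k/\kappa)e$ in relative terms, so (17) remains valid under a large cap up to a time of about $\theta\log\bar\mu_{\max}$. Since $\theta$ is small, we do not claim that the oscillations are visible in short numerical runs.

## 4. Conclusion

We have studied the shared multiplier of the exponential penalty method of [1] on convex problems satisfying Assumption 3, with exact subproblem solutions and no cap. After division by $k$, it converges to the componentwise maximum of the KKT multipliers when these are unique. For a single weight, a polyhedral domain, and locally Lipschitz gradients, it selects a multiplier of least $\ell_1$ norm. With two strongly convex quadratic objectives and linearly dependent constraints, it can rotate forever or be chaotic, although the populations converge. We do not know the smallest number of constraints for which rotation occurs; Corollary 11 shows that it is at most nine.
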